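# A Short Convergence Proof for Inertial Alternating Generalized Forward-Backward Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof that bounded iterates of the inertial Bregman alternating scheme of Tan, Pierre and Nikolova converge to a critical point. The proof uses no Lyapunov function and cites no abstract convergence theorem. The Łojasiewicz inequality for the objective, at a single cluster point, bounds the tail of the series of squared steps, and one integral comparison gives finite length. One hypothesis of the original theorem becomes unnecessary. Two conditions that the original proof uses without listing them are made explicit, and examples show that neither can be omitted. The argument also applies to the entropic updates used for image colorization.

## 1 Introduction

### 1.1 Biconvex Optimization and Inertia

Many variational models in imaging estimate two objects at once. In exemplar-based colorization, for instance, one looks for a chrominance field together with weights that select among candidate colors. Such models have the form

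$$J(x,y)=F(x)+G(y)+H(x,y),$$

with smooth regularizers $F,G$ and a nonsmooth biconvex coupling term $H$. Tan, Pierre and Nikolova [17] minimize $J$ by alternating Bregman forward-backward steps with two extrapolations per block. Their main result [17, Proposition 7] is that bounded iterates converge when $J$ satisfies a Łojasiewicz inequality.

### 1.2 Convergence Proofs

Because of inertia, $J$ need not decrease along the iterates. The usual remedy, used for iPiano [14], for iPALM [15] and in [17], has three stages:

1. Build a Lyapunov function on a doubled space, and estimate its decrease and its subgradients.
2. Show that it has the Kurdyka–Łojasiewicz (KŁ) property. This is left to the reader in [17]; Li and Pong [12, Theorem 3.6] prove a transfer result of this kind.
3. Invoke an abstract convergence theorem. Its proof either traps the iterates near a cluster point by induction [1], or makes the KŁ inequality uniform over the cluster set [4].

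The later frameworks of Ochs [13] and of Bonettini, Ochs, Prato and Rebegoldi [5] are more flexible, but they also apply the KŁ inequality to an auxiliary function.

We replace all three stages by Lemma 1 below, which concerns $J$ itself and is proved in full. The lemma uses the power form of the KŁ inequality, which is the form assumed in [17]. Its two hypotheses are read off from the optimality condition of one step, without the three-point identity for Bregman distances.

The closest antecedent that we know is in continuous time. Feireisl and Simondon [8, Lemma 7.1] showed that a function is integrable on any set where it suitably dominates its own $L^2$ tail, and Lemma 1 adapts this idea to nonmonotone sequences. The integral comparison is that of the Abel–Dini theorem [10, §39]. A related lemma for monotone sequences is [9, Lemma A.1]. The absorption of a quadratic term when the exponent is at least $1/2$ also underlies [12], and our use of Young's inequality follows [15, 17].

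The statement in [17] needs a correction. Its proof uses Lipschitz constants for the kernel gradients [17, Corollary 2] and a bound on the inverse stepsizes [17, Remark 8 and Corollary 3]. Neither follows from the listed hypotheses, and **the statement is false if either is omitted**. We record these conditions as Assumption (A5). We prove the theorem with this correction, over the whole parameter range of [17] and without its Assumption (A4).

Section 2 contains the lemma, and Section 3 completes the proof of the theorem. The next two sections are complements: Section 4 gives the counterexamples, and Section 5 treats the entropic colorization scheme, for which (A5) may fail.

## 2 Mathematical Preliminaries

### 2.1 Notations and Subdifferentials

All spaces are Euclidean and finite-dimensional. The function $\chi_S$ equals $0$ on $S$ and $+\infty$ elsewhere. We write $a_k\lesssim b_k$ if $a_k\le Cb_k$ with $C$ independent of $k$.

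The symbol $\partial$ denotes the limiting subdifferential, and $\partial_x,\partial_y$ are its partial versions. A point $z$ is *critical* for $\Phi$ if $0\in\partial\Phi(z)$. We use the following standard facts [16, Chapters 8 and 10].

- Local minimizers are critical (Fermat's rule).
- For convex functions, $\partial$ is the subdifferential of convex analysis.
- If $\psi$ is $C^1$ near $z$, then $\partial(\Phi+\psi)(z)=\partial\Phi(z)+\nabla\psi(z)$.
- The subdifferential of a separable sum $f(x)+g(y)$ is $\partial f(x)\times\partial g(y)$.
- If $z^k\to z$, $\Phi(z^k)\to\Phi(z)$ and $\operatorname{dist}(0,\partial\Phi(z^k))\to0$, then $z$ is critical (closedness).

We also use the descent lemma: if $\nabla F$ is $L$-Lipschitz, then $F(x')\le F(x)+\langle\nabla F(x),x'-x\rangle+\frac L2\|x'-x\|^2$.

### 2.2 Łojasiewicz Inequality and Finite Length

**Definition 1** *A function $\Phi$ has the Łojasiewicz property if, for each $z^*\in\operatorname{dom}\Phi$, there are $\kappa,\eta>0$ and $\theta\in[0,1)$ such that*

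$$(\Phi(z)-\Phi(z^*))^\theta\le\kappa\operatorname{dist}(0,\partial\Phi(z))\tag{1}$$

*for all $z$ near $z^*$ with $0<\Phi(z)-\Phi(z^*)<\eta$.*

A semi-algebraic function that is continuous on its closed domain has this property [2, Theorem 3.1]. This fact is needed only in Sections 4 and 5.

**Lemma 1** *Let $\Phi:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be continuous on its closed domain and have the Łojasiewicz property. Let $\{z^k\}$ be a bounded sequence in $\operatorname{dom}\Phi$, and set $\ell_k=\|z^k-z^{k-1}\|$ and $d_k=\ell_{k-1}+\ell_k$. Suppose that there are $\rho,C>0$ such that, for all $n>k\ge2$,*

$$\Phi(z^n)+\rho\sum_{j=k+1}^n\ell_j^2\le\Phi(z^k)+C\ell_k^2,\tag{2}$$

$$\operatorname{dist}(0,\partial\Phi(z^k))\le Cd_k.\tag{3}$$

*Then $\sum_k\ell_k<\infty$, and $\{z^k\}$ converges to a critical point of $\Phi$.*

**Proof.** Fix a subsequence converging to some $z^*\in\operatorname{dom}\Phi$. Choose an open ball $U$ of radius $r$ about $z^*$, inside the neighborhood of Definition 1, such that $\Phi-\Phi(z^*)<\min\{\eta,1\}$ on $U\cap\operatorname{dom}\Phi$. Increasing $\theta$ preserves (1) on $U$, so we take $\theta\in[1/2,1)$. Let $I=\{k\ge2: z^k\in U\}$.

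Letting $n\to\infty$ in (2) along the subsequence gives

$$\rho\sum_{j>k}\ell_j^2\le\Phi(z^k)-\Phi(z^*)+C\ell_k^2 .$$

In particular, the tails $R_k=\sum_{j\ge k}d_j^2$ are finite. For $k\in I$, (1) and (3) give $\Phi(z^k)-\Phi(z^*)\le(\kappa Cd_k)^{1/\theta}$, a bound that is trivial when its left side is not positive. Since $\{d_k\}$ is bounded and $1/\theta\le2$,

$$R_k\le4d_k^2+4\sum_{j>k}\ell_j^2\lesssim d_k^2+d_k^{1/\theta}\lesssim d_k^{1/\theta}\qquad(k\in I).$$

Hence, for $k\in I$ with $d_k>0$,

$$d_k\lesssim\frac{d_k^2}{R_k^\theta}=\frac{R_k-R_{k+1}}{R_k^\theta}\le\int_{R_{k+1}}^{R_k}\frac{dt}{t^\theta}.$$

As $\int_0^{R_2}t^{-\theta}dt$ is finite, we obtain $\sum_{k\in I}d_k<\infty$.

Now put $e_j=\min\{\|z^j-z^*\|,r\}$. For $j\ge 2$, we have $e_{j-1}\le e_j+d_j$ if $j\in I$, and $e_{j-1}\le r=e_j$ otherwise. Thus $e_k\le e_n+\sum_{j\in I,\,j>k}d_j$ for $n>k$. Letting $n\to\infty$ along the subsequence, and then $k\to\infty$, shows that $z^k\to z^*$. So $I$ contains all large $k$, and $\sum_kd_k<\infty$. By (3) and closedness, $z^*$ is critical. ■

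## 3 The Algorithm and Its Convergence

### 3.1 Optimization Problem

Let $J(x,y)=F(x)+G(y)+H(x,y)$ on $\mathcal X\times\mathcal Y$. The hypotheses on $J$ are those of [17], with the same labels.

**Assumptions (H1)** $J$ is bounded below. The functions $F$ and $G$ are real-valued, with Lipschitz gradients of constants $L_{\nabla F}$ and $L_{\nabla G}$. The function $H$ is proper, lower semicontinuous and bounded below.

**Assumptions (H2)**

(a) The domain of $H$ is closed, and $H$ is continuous on it.

(b) $\partial_xH\times\partial_yH\subset\partial H$ on $\operatorname{dom}H$.

(c) $H$ is convex in each variable separately.

**Assumptions (H3)** One has $H(x,y)=h(x,y)+f(x)+g(y)$, where $f,g$ are continuous on their domains and $h$ is real-valued and continuous. For $y\in\operatorname{dom}g$, the function $h(\cdot,y)$ is $C^1$. On bounded subsets of $\operatorname{dom}f\times\operatorname{dom}g$, its gradient $\nabla_xh$ is Lipschitz in $y$, uniformly in $x$.

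**Assumption (H4)** $J$ has the Łojasiewicz property.

### 3.2 Inertial Bregman Alternating Scheme

For a kernel $b$, write $D_b(u,x)=b(x)-b(u)-\langle\nabla b(u),x-u\rangle$, where $u\in\operatorname{int}\operatorname{dom}b$.

**Algorithm 1** ([17]) Start from $(x^{-1},y^{-1})=(x^0,y^0)\in\operatorname{dom}J$. Given stepsizes $\tau_k,\sigma_k>0$ and inertial parameters $\alpha_i^k,\beta_i^k\ge0$, compute for $k\ge0$

$$
\begin{aligned}
\bar x^k&=x^k+\alpha_1^k(x^k-x^{k-1}),\qquad \hat x^k=x^k+\alpha_2^k(x^k-x^{k-1}),\\
x^{k+1}&\in\arg\min_x\Big\{H(x,y^k)+\langle\nabla F(\bar x^k),x\rangle+\tfrac1{\tau_k}D_{b_{\mathcal X}}(\hat x^k,x)\Big\},\\
\bar y^k&=y^k+\beta_1^k(y^k-y^{k-1}),\qquad \hat y^k=y^k+\beta_2^k(y^k-y^{k-1}),\\
y^{k+1}&\in\arg\min_y\Big\{H(x^{k+1},y)+\langle\nabla G(\bar y^k),y\rangle+\tfrac1{\sigma_k}D_{b_{\mathcal Y}}(\hat y^k,y)\Big\}.
\end{aligned}
$$

We write the parameter assumptions for the first block. Each is also imposed on the second block, with $(\mathcal Y,y,G,\sigma,\beta,t)$ in place of $(\mathcal X,x,F,\tau,\alpha,s)$.

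**Assumption (A1)** The kernel $b_{\mathcal X}$ is strongly convex with modulus $L_{\mathcal X}$, and is $C^1$ on the interior of its domain.

**Assumption (A2)** If some $\alpha_2^k$ is positive, then $\operatorname{dom}b_{\mathcal X}=\mathcal X$ and $\nabla b_{\mathcal X}$ is $L_{\nabla b_{\mathcal X}}$-Lipschitz. Otherwise, the terms containing $L_{\nabla b_{\mathcal X}}$ below are read as zero.

**Assumption (A3)** There are $s_k>0$ and $\rho>0$ such that the numbers

$$A_{\mathcal X}^{k+1}=\frac{2L_{\mathcal X}-\alpha_2^k}{2\tau_k}-\frac{L_{\nabla F}+s_k}2,\qquad B_{\mathcal X}^k=\frac{L_{\nabla F}^2(\alpha_1^k)^2}{2s_k}+\frac{L_{\nabla b_{\mathcal X}}^2\alpha_2^k}{2\tau_k}$$

satisfy $A_{\mathcal X}^k\ge B_{\mathcal X}^k+\rho$ for all $k\ge1$.

**Remark 1** The parameters in $A_{\mathcal X}^{k+1}$ all belong to one iteration, as in the computation leading to [17, (17)]. The definition printed in [17] shifts the index of $\tau$ by one, which is a misprint (see Remark 2). The theorem in [17] further assumes **(A4)**: $\inf_kA_{\mathcal X}^k>\sup_kB_{\mathcal X}^k$. This is stronger than (A3), and we do not need it.

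The last assumption collects the two conditions used tacitly in [17].

**Assumptions (A5)**

(a) $\nabla b_{\mathcal X}$ is Lipschitz on the set of iterates $\{x^k:k\ge0\}$.

(b) $\inf_k\tau_k>0$.

A sequence is *generated by Algorithm 1* if all its steps are defined, so that $\hat x^k$ and $\hat y^k$ are interior to the kernel domains. By (A2), $x^k$ and $y^k$ are then interior as well. The previous iterate gives each subproblem a finite value, so $(x^{k+1},y^k)$ and $(x^{k+1},y^{k+1})$ stay in $\operatorname{dom}J$.

### 3.3 Convergence Analysis

**Theorem 1 (Strong convergence)** *Assume (H1)–(H4), (A1)–(A3) and (A5). Then every bounded sequence $z^k=(x^k,y^k)$ generated by Algorithm 1 satisfies $\sum_k\|z^{k+1}-z^k\|<\infty$ and converges to a critical point of $J$.*

**Proof.** By (H1), (H2)(a) and (H4), it suffices to check (2) and (3) for $\Phi=J$. Write $b=b_{\mathcal X}$ and $\xi_k=\|x^k-x^{k-1}\|$.

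*The optimality condition.* Fermat's rule for the $x$-update reads

$$p^k:=\omega^k-\nabla F(x^k)-\frac{\nabla b(x^{k+1})-\nabla b(x^k)}{\tau_k}\in\partial_xH(x^{k+1},y^k),\tag{4}$$

where all the inertia is collected in

$$\omega^k=\nabla F(x^k)-\nabla F(\bar x^k)+\frac{\nabla b(\hat x^k)-\nabla b(x^k)}{\tau_k}.$$

Set $m_k=L_{\nabla F}\alpha_1^k+L_{\nabla b}\alpha_2^k/\tau_k$ and $a_k=L_{\mathcal X}/\tau_k-L_{\nabla F}/2$. Then $\|\omega^k\|\le m_k\xi_k$. Young's inequality, applied to each of the two terms of $m_k$, gives for all real $u,v$

$$m_kuv\le B_{\mathcal X}^ku^2+\Big(\frac{s_k}2+\frac{\alpha_2^k}{2\tau_k}\Big)v^2=B_{\mathcal X}^ku^2+(a_k-A_{\mathcal X}^{k+1})v^2.\tag{5}$$

By (A3), $0\le B_{\mathcal X}^k<A_{\mathcal X}^k\le a_{k-1}$. Taking $u=v=1$ in (5) then gives $m_k\le a_{k-1}+a_k$. So $B_{\mathcal X}^k$ and $m_k$ are bounded, by (A5)(b).

*Proof of (2).* Add the descent lemma for $F$ to the convex subgradient inequality given by (4). Then use the strong monotonicity of $\nabla b$, and finally (5):

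$$
\begin{aligned}
J(x^{k+1},y^k)-J(x^k,y^k)&\le\langle p^k+\nabla F(x^k),x^{k+1}-x^k\rangle+\tfrac12L_{\nabla F}\,\xi_{k+1}^2\\
&\le m_k\xi_k\xi_{k+1}-a_k\xi_{k+1}^2\\
&\le B_{\mathcal X}^k\xi_k^2-A_{\mathcal X}^{k+1}\xi_{k+1}^2.
\end{aligned}\tag{6}
$$

The same argument bounds $J(x^{k+1},y^{k+1})-J(x^{k+1},y^k)$ in terms of the $y$-steps. Sum both inequalities over the iterations $k,\dots,n-1$. Since $A^j\ge B^j+\rho$ and $B^j\ge0$ in each block, we get (2) with any positive $C\ge\sup_k\max\{B_{\mathcal X}^k,B_{\mathcal Y}^k\}$.

*Proof of (3).* By (4), (A5) and the bound on $m_k$,

$$\|\nabla F(x^{k+1})+p^k\|\lesssim\xi_k+\xi_{k+1}.$$

By (H3), $\partial_xH=\nabla_xh+\partial f$ on $\operatorname{dom}H$. Hence the vector

$$\tilde p^k=p^k+\nabla_xh(x^{k+1},y^{k+1})-\nabla_xh(x^{k+1},y^k)$$

belongs to $\partial_xH(z^{k+1})$. As the iterates are bounded, (H3) also gives

$$\|\nabla F(x^{k+1})+\tilde p^k\|\lesssim\xi_k+\xi_{k+1}+\|y^{k+1}-y^k\|.\tag{7}$$

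The analogue of (4) for the second block directly provides $q^k\in\partial_yH(z^{k+1})$ with $\|\nabla G(y^{k+1})+q^k\|\lesssim d_{k+1}$. By (H2)(b),

$$\big(\nabla F(x^{k+1})+\tilde p^k,\ \nabla G(y^{k+1})+q^k\big)\in\partial J(z^{k+1}),$$

and this vector has norm $\lesssim d_{k+1}$. This proves (3), and Lemma 1 applies. ■

## 4 Kernel and Stepsize Choice

In this section, we show that neither half of (A5) can be removed. Both examples satisfy (H1)–(H4) and (A1)–(A4), with either reading of the index in Remark 1. They have no inertia, so $B_{\mathcal X}^k=B_{\mathcal Y}^k=0$. Their objectives are semi-algebraic, and their coupling terms are $C^1$ functions plus the indicator of a box in one block.

### 4.1 Kernels with Non-Lipschitz Gradient

Bolte and Pauwels [3] showed that mirror descent can fail to converge even for a linear objective; see also [11]. Here is an explicit instance under the present assumptions.

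**Example 1** Let $x=(u,v)\in\mathbb R^2$ and $y\in\mathbb R$. Take $F(x)=v$, $G=0$, $H(x,y)=\chi_{[-2,2]\times[0,1]}(x)$ and $b_{\mathcal Y}(y)=y^2/2$. With $\varphi(v)=\sin\log v$, set

$$b_{\mathcal X}(u,v)=\tfrac12(u-\varphi(v))^2-8\log v\quad\text{on }[-2,2]\times(0,1],$$

and $b_{\mathcal X}=+\infty$ elsewhere. We have $|\varphi'|\le1/v$, $|\varphi''|\le2/v^2$ and $|u-\varphi|\le3$. The second derivative of $b_{\mathcal X}$ in the direction $(p,q)$ is therefore

$$(p-\varphi'q)^2+\Big(\frac8{v^2}-(u-\varphi)\varphi''\Big)q^2\ge\frac{p^2}2-\frac{q^2}{v^2}+\frac{2q^2}{v^2}\ge\frac{p^2+q^2}2.$$

So we may take $L_{\mathcal X}=1/2$. With $\tau_k=\sigma_k=1$ and $s_k=t_k=1/2$, we get $A_{\mathcal X}^k=1/4$ and $A_{\mathcal Y}^k=3/4$.

Let $v_k=8/(k+9)$, $x^k=(\varphi(v_k),v_k)$ and $y^k=0$. Then $\nabla b_{\mathcal X}(x^k)=(0,-k-9)$, so

$$\nabla b_{\mathcal X}(x^{k+1})=\nabla b_{\mathcal X}(x^k)-\nabla F(x^k).$$

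Thus this bounded sequence is generated by Algorithm 1. But $\log v_k$ tends to $-\infty$ with increments tending to zero, so $\varphi(v_k)$ accumulates at every point of $[-1,1]$. Only (A5)(a) fails.

### 4.2 Varying Stepsizes

**Example 2** Let $\mathcal X=\mathcal Y=\mathbb R$, with both kernels equal to $\frac12|\cdot|^2$, and let

$$F(x)=\tfrac12x^2,\qquad G=0,\qquad H(x,y)=\tfrac12\big(x^2+yx|x|\big)+\chi_{[-1,1]}(y).$$

The function $H$ is nonnegative and biconvex. Take $\sigma_k=1$, $s_k=t_k=1/6$ and $\tau_k\le3/2$, so that $A_{\mathcal X}^k,A_{\mathcal Y}^k\ge1/12$. The updates are

$$x^{k+1}=\frac{1-\tau_k}{1+c_k\tau_k}\,x^k,\qquad y^{k+1}=\operatorname{proj}_{[-1,1]}\Big(y^k-\tfrac12x^{k+1}|x^{k+1}|\Big),$$

where $c_k=1+y^k\operatorname{sign}((1-\tau_k)x^k)\in[0,2]$.

Start from $(1,0)$ and proceed in phases. Within a phase, use the stepsizes $\frac12,\frac14,\frac18,\dots$. Since $\prod_{j\ge1}\frac{1-2^{-j}}{1+2^{1-j}}>0$, the variable $x$ keeps its sign and stays away from zero. Hence $y$ reaches $-\operatorname{sign}x$ after finitely many steps. At that moment, take one step with $\tau_k=3/2$, which reverses the sign of $x$, and begin a new phase.

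The iterates stay in $[-1,1]^2$, and $y^k$ takes each of the values $\pm1$ infinitely often. Only (A5)(b) fails.

**Remark 2** The index correction in Remark 1 is also necessary. Keep the spaces, kernels, $F$, $G$, $\sigma_k$ and $t_k$ of Example 2, and take $H=0$. Let $(\tau_k,\alpha_1^k,s_k)$ cycle through $(\frac12,0,1)$, $(\frac12,\frac{301}{99},100)$ and $(\frac1{100},0,1)$, with no other inertia. The printed definition gives $A_{\mathcal X}^k=1/\tau_k-(1+s_{k-1})/2\ge1$, while $B_{\mathcal X}^k<1/20$. Yet from $x^0=1$, the iterates cycle through $1,\frac12,\frac{100}{99}$.

## 5 Application to Image Colorization

The colorization scheme of [17] updates its weights with the entropy kernel, which violates (A5)(a) when a weight tends to zero. Lemma 1 still applies after taking square roots of the weights. This change of variables is known: Chen and So [7] prove convergence of entropic iterations in the corresponding scaled geometry, and Chen, Fan and So [6] develop such parameterizations for more general kernels.

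After discretization, the model is

$$J(u,w)=F(u)+\langle w,E(u)\rangle+\chi_{\mathcal R}(u)+\chi_\Sigma(w),\qquad E_{p,i}(u)=\tfrac\lambda2\|u_p-c_{p,i}\|^2.$$

Here $p$ indexes the pixels, $c_{p,i}$ are the candidate colors, $\mathcal R$ is a compact box, and $\Sigma$ is a product of simplices, one per pixel. The regularizer is $F(u)=\sum_p(\gamma_p+\|(\nabla u)_p\|^2)^{1/2}$, with fixed $\gamma_p>0$. It is semi-algebraic and has a Lipschitz gradient.

The variable $u$ is updated as the first block of Algorithm 1. Starting from positive weights, the entropic step with a constant $\sigma>0$ is

$$w_{p,i}^{k+1}=w_{p,i}^k\exp\big(-\sigma E_{p,i}(u^{k+1})\big)/Z_p^k,\tag{8}$$

where $Z_p^k$ makes the weights at pixel $p$ sum to one.

**Proposition 1** *If the $u$-block satisfies (A1)–(A3) and (A5), then $(u^k,w^k)$ converges to a critical point of $J$.*

**Proof.** Operations on vectors are componentwise. Put $v^k=\sqrt{w^k}$ and

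$$\Phi(u,v)=J(u,v^2)=F(u)+\langle v^2,E(u)\rangle+\chi_{\mathcal R}(u)+\chi_S(v),$$

where $S$ is a product of unit spheres. The function $\Phi$ is semi-algebraic and continuous on its compact domain. Both $\Phi$ and $J$ are $C^1$ functions plus separable terms, so their subdifferentials are the products of their partial subdifferentials.

The vectors $\mu^k=\log w^{k+1}-\log w^k=-\sigma E(u^{k+1})-\log Z^k$ are bounded, because $E$ is bounded on $\mathcal R$. Since the weights at each pixel sum to one,

$$J(u^{k+1},w^k)-J(u^{k+1},w^{k+1})=\tfrac1\sigma\langle\mu^k,w^{k+1}-w^k\rangle\ge\tfrac4\sigma\|v^{k+1}-v^k\|^2.$$

The last step is the Cauchy–Schwarz inequality $(\int_a^b2t\,dt)(\int_a^b\frac2t\,dt)\ge4(b-a)^2$ in each coordinate. Together with (6), this gives (2) for $\Phi$ and the sequence $(u^k,v^k)$.

The vector $v^{k+1}\log Z^k$ is normal to $S$ at $v^{k+1}$. Hence

$$-\tfrac2\sigma v^{k+1}\mu^k\in\partial_v\Phi(u^{k+1},v^{k+1}).$$

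Its norm is $\lesssim\|v^{k+1}-v^k\|$, because $v^{k+1}-v^k=v^{k+1}(1-e^{-\mu^k/2})$ and $\mu^k$ is bounded. Together with (7) and $\|w^{k+1}-w^k\|\le2\|v^{k+1}-v^k\|$, this gives (3).

By Lemma 1, $(u^k,w^k)$ converges to some $(u^*,w^*)$ with $0\in\partial_uJ(u^*,w^*)$. If $E_{p,j}(u^*)>E_{p,i}(u^*)$, then (8) gives $w_{p,j}^k/w_{p,i}^k\to0$, so $w_{p,j}^*=0$. Thus $w^*$ minimizes $J(u^*,\cdot)$, and $0\in\partial_wJ(u^*,w^*)$. ■

The experiments in [17] use inertial parameters beyond the range allowed by (A3). We make no claim about that regime.

## 6 Conclusion

We proved the convergence of the inertial Bregman alternating scheme from one optimality condition per block and one estimate on the tails of a series. No decreasing energy is constructed, so no KŁ property has to be transferred and Assumption (A4) is not needed. The two conditions in (A5) cannot be dropped in general, although the entropic colorization scheme converges without the first of them on its weight block.

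## References

[1] H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss–Seidel methods. *Math. Program.*, 137:91–129, 2013.

[2] J. Bolte, A. Daniilidis, and A. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM J. Optim.*, 17(4):1205–1223, 2007.

[3] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.*, 195:553–603, 2022.

[4] J. Bolte, S. Sabach, and M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.*, 146:459–494, 2014.

[5] S. Bonettini, P. Ochs, M. Prato, and S. Rebegoldi. An abstract convergence framework with application to inertial inexact forward-backward methods. *Comput. Optim. Appl.*, 84(2):319–362, 2023.

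[6] H. Chen, J. Fan, and A. M.-C. So. A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536, 2026.

[7] H. Chen and A. M.-C. So. On the iterate convergence of Bregman projected gradient method. arXiv:2608.05035, 2026.

[8] E. Feireisl and F. Simondon. Convergence for semilinear degenerate parabolic equations in several space dimensions. *J. Dynam. Differential Equations*, 12:647–673, 2000.

[9] P. Gianniotis and R. Haslhofer. Diameter and curvature control under mean curvature flow. arXiv:1710.10347, 2017.

[10] K. Knopp. *Theory and Application of Infinite Series*. Blackie, second edition, 1951.

[11] W. Li and K. Wei. Does policy mirror descent converge in policy with non-decomposable mirror maps? A counterexample. arXiv:2610.19853, 2026.

[12] G. Li and T. K. Pong. Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods. *Found. Comput. Math.*, 18:1199–1232, 2018.

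[13] P. Ochs. Unifying abstract inexact convergence theorems and block coordinate variable metric iPiano. *SIAM J. Optim.*, 29(1):541–570, 2019.

[14] P. Ochs, Y. Chen, T. Brox, and T. Pock. iPiano: Inertial proximal algorithm for nonconvex optimization. *SIAM J. Imaging Sci.*, 7(2):1388–1419, 2014.

[15] T. Pock and S. Sabach. Inertial proximal alternating linearized minimization (iPALM) for nonconvex and nonsmooth problems. *SIAM J. Imaging Sci.*, 9(4):1756–1787, 2016.

[16] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

[17] P. Tan, F. Pierre, and M. Nikolova. Inertial alternating generalized forward-backward splitting for image colorization. Preprint, HAL hal-01792432.
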